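# Sharp Norm Trade-offs for Invertible Hölder Generators in Adversarial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asatryan, Gottschalk, Lippert and Rottmann study adversarial learning over all diffeomorphisms of $[0,1]^d$ whose $C^{k,\alpha}$-norm is at most $K$ and whose inverse has norm at most $\hat K$. Their theorems require these radii to be sufficiently large and let them grow polylogarithmically with the sample size. We determine, up to constant factors, all pairs $(K,\hat K)$ that achieve a prescribed model error on a Hölder ball of densities. The two radii can be traded against each other, and both the Rosenblatt transformation and optimal transport miss the best $\hat K$ by a polynomial factor. We also prove a lower bound on the sample complexity, which is sharp if $\hat K\le K$ or if $\hat K$ exceeds an explicit power of $K$. For $C^{1,1}$-generators, the number of samples needed is of order $K^d$ if $\hat K=K$, but of order $K^{d(d+1)/2}$ if the inverse is unconstrained.

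**Keywords:** Generative Adversarial Learning • Normalizing Flows • Prescribed Jacobians • Minimax Lower Bounds • Covering Numbers

**MSC 2020:** 62G07, 62C20, 41A46, 68T05

## 1 Introduction

Generative adversarial networks [8] and normalizing flows represent a distribution as the image of noise under a map. Their statistical theory restricts this map by a norm bound. A small bound excludes the target distribution, while a large bound makes the model too rich for the data.

Extending the parametric theory of [5], Asatryan et al. [3] use the space of bijections $\varphi$ of the cube with $\|\varphi\|_{C^{k,\alpha}}\le K$ and $\|\varphi^{-1}\|_{C^{k,\alpha}}\le\hat K$. Put $\beta=k+\alpha$ and $s=\beta-1$. They show that the inverse Rosenblatt transformation realizes every positive $C^{k,\alpha}$-density once $K$ and $\hat K$ are large enough. For $s>d/2$ they bound the sampling error by a multiple of $(K\hat K)^{d(1+2^{k+4})}n^{-1/2}$.

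The dependence on $n$ has since been clarified. For $s>2$, Puchkin et al. [12] show that $n^{-2s/(2s+d)}$ is the minimax rate in Jensen-Shannon divergence, up to logarithms. Optimal rates are also known for Wasserstein GANs [14] and for likelihood estimators built from transport maps [18]. These works keep the norm bounds fixed and absorb them into constants. On the approximation side, Salmona et al. [13] and Verine et al. [17] give lower bounds on Lipschitz constants, which arise from regions of very high or very low density. The Dacorogna-Moser theorem [7] provides transport maps of optimal regularity on smooth domains, but does not minimize their norms. To our knowledge, the sharp dependence on $K$ and $\hat K$ has not been determined for either error.

In this work we show that both errors are governed by the function
$$R(a,b)=\min\Big\{(a^\beta b)^{\frac1{\beta+1}},\ a^{1+\frac{d-1}{\beta}}\Big\}.$$

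First, consider densities with values in $[\frac12,2]$ and $C^{k,\alpha}$-norm at most $L$. A fixed small model error is achievable for all of them if and only if, up to constants,
$$K\gtrsim L^{s/\beta},\qquad K\hat K^\beta\gtrsim L^{s(\beta+1)/\beta},\qquad \hat K\gtrsim L^{s/(\beta+d-1)}$$
(Theorem 3.5). The last exponent tends to zero as the dimension grows. The Rosenblatt transformation and the optimal transport map need $\hat K\gtrsim L^{s/\beta}$ in every dimension.

Second, let $N=R(\min\{K,\hat K\},\max\{K,\hat K\})^{d/s}$. Every estimator has worst-case risk at least $c\min\{1,N/n\}^{2s/(2s+d)}$ over the realizable densities with values in $[\frac12,2]$ (Theorem 4.2). The sampling error of [3] cannot vanish unless $N=o(n)$, even for a single fixed target (Theorem 4.3). Conversely, an adversarial estimator reaches any fixed accuracy from $O(N)$ samples whenever $\hat K\le K$. It attains the lower bound up to a constant whenever one radius exceeds a certain power of the other (Theorem 4.5). An intermediate range with $\hat K>K$ remains open.

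The proofs rest on two observations. (a) There are volume preserving diffeomorphisms of norm $O(\Lambda^\beta)$ that contract one direction by $\Lambda^{1-d}$ on almost the whole cube. Composing with such a map leaves the Jacobian unchanged, but makes oscillations in that direction cheap. (b) The Jacobian is a quotient of two area elements of the graph of $\varphi$, one controlled by $K$ and the other by $\hat K$. This shows that, for $\hat K\le K$, no construction can do better. Volume preserving maps were used in [11] to move a flow towards optimal transport. We use the same freedom to move away from it.

**Outline.** Section 2 fixes the setting. Section 3 constructs the generators, proves a stability estimate and determines the model error. Section 4 treats the sample complexity, and Section 5 lists open questions. Appendices A and B contain the analytical and statistical tools.

## 2 An Outline of the Learning Problem

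Fix $d\ge2$, $k\ge1$ and $0<\alpha\le1$. Let $I=[0,1]^d$ and let $\lambda$ be Lebesgue measure. Positive constants $c,C$ depend only on $d,k,\alpha$ and on any subscripts, and may change from line to line.

For $\gamma=j+\alpha'$ with $0<\alpha'\le1$, we write $\|\cdot\|_\gamma$ for the $C^{j,\alpha'}$-norm, and $\|\cdot\|_{\rm Lip}$ if $\gamma=1$. For $K,\hat K\ge1$, the space of generators of [3, Definition 3.4] is
$$\mathscr H_{K,\hat K}=\{\varphi:I\to I\text{ bijective}:\ \|\varphi\|_\beta\le K,\ \|\varphi^{-1}\|_\beta\le\hat K\}.$$
The measure $\mu_\varphi=\varphi_*\lambda$ has density $f_\varphi=|\det D\varphi^{-1}|$.

Given independent samples $Y_i\sim\mu$ and $Z_i\sim\lambda$, adversarial learning minimizes over $\varphi$ the maximum of
$$\hat{\mathcal L}(\varphi,\xi)=\frac1{2n}\sum_{i=1}^n\big[\log\xi(Y_i)+\log(1-\xi(\varphi(Z_i)))\big]$$
over a space of discriminators $\xi:I\to(0,1)$. The expectation $\mathcal L(\varphi,\xi)$ is maximized by $\xi_\varphi=f_\mu/(f_\mu+f_\varphi)$, with value $d_{JS}(\mu,\mu_\varphi)-\log2$. If all $\xi_\varphi$ are admissible, a minimizer has Jensen-Shannon error at most $\varepsilon_{\rm model}+2\varepsilon_{\rm sample}(n)$ [3, Theorem 2.3], where
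$$\varepsilon_{\rm model}=\inf_\varphi d_{JS}(\mu,\mu_\varphi),\qquad \varepsilon_{\rm sample}(n)=\sup_{\varphi,\xi}|\hat{\mathcal L}(\varphi,\xi)-\mathcal L(\varphi,\xi)|.$$

The total variation distance $d_{TV}=\frac12\|f-f'\|_{L^1}$ satisfies
$$\tfrac12d_{TV}^2\le d_{JS}\le d_{TV}.\tag{2.1}$$
For densities with values in $[\frac12,2]$, the divergence $d_{JS}$ is comparable to $\|f-f'\|_{L^2}^2$.

Finally, put
$$q=1+\frac{d-1}\beta,\qquad p=q(\beta+1)-\beta.$$
For $1\le a\le b$ we have $a\le R(a,b)\le b$, and $R(a,b)=a^q$ exactly when $b\ge a^p$. Moreover,
$$R(a/C,b/C)\ge C^{-q}R(a,b)\qquad(C\ge1).\tag{2.2}$$

## 3 Generators, Stability and the Model Error

### 3.1 Generators with one strongly contracted direction

We work on $\mathbb M=(\mathbb R/\mathbb Z)^{d-1}\times[0,1]$, where large shears are available, and then transplant the result to the cube. Fix $0<\eta\le\frac1{10}$ and put $U_j=[j\eta,1-j\eta]^d$.

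**Lemma 3.1.** *There is a smooth embedding $E:\mathbb M\to(0,1)^d$ such that $|\det DE|$ is a constant $\kappa\in[1-\eta,1]$.*

*Proof.* Start with the inclusion $[0,1]\to\mathbb R$. Given a volume preserving embedding in $\mathbb R^j$, translate it so that its last coordinate $z$ is at least $1$. Replace $z$ by the pair $\sqrt{z/\pi}\,(\cos2\pi\tau,\sin2\pi\tau)$, with a new variable $\tau\in\mathbb R/\mathbb Z$. This gives a volume preserving embedding in $\mathbb R^{j+1}$. After $d-1$ steps and a similarity, we obtain an embedding $E_0:\mathbb M\to(0,1)^d$ with constant Jacobian.

Choose a smooth positive probability density on $I$ that is constant on $E_0(\mathbb M)$ and gives this set mass at least $1-\eta$. Its Rosenblatt transformation $\Psi$ is a smooth diffeomorphism of $I$ whose Jacobian is this density [3, Proposition 3.7]. Take $E=\Psi\circ E_0$. ∎

Let $F$ be a smooth diffeomorphism of $\mathbb M$ that is the identity for $x_d\notin[\eta/2,1-\eta/2]$. We write $F^E$ for $E\circ F\circ E^{-1}$, extended to $I$ by the identity. Representing $F$ by a lift $I\to\mathbb R^d$, we have
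$$\|F^E\|_\beta\le C_\eta\big(1+\|F\|_{\rm Lip}^\beta+\|F\|_\beta\big).\tag{3.1}$$
To see this, extend $E$ to $\mathbb R^d$ with bounded derivatives of all orders. Apply (A.3) to $E(A\,\cdot)$ and $F/A$, where $A=1+\|F\|_{\rm Lip}$. This bounds $\|E\circ F\|_\beta$ by the right hand side. Composition with finitely many fixed local branches of $E^{-1}$ only changes the constant.

**Proposition 3.2.** *Let $1\le a\le b$. There are a vector $e\in\{1\}\times[0,1]^{d-1}$ and a volume preserving diffeomorphism $S$ of $\mathbb M$ with the following property. Let $A\ge1$, and let $w$ be a smooth function supported in the interior of $U_1$ with*
$$|\nabla w|\le A,\qquad \partial_ew\ge-\tfrac34,\qquad\|w\|_\beta\le A\,R(a,b).$$
*Then $T_w(x)=x+w(x)e$ is a diffeomorphism of $\mathbb M$, and $\Phi_w=(S\circ T_w)^E$ satisfies*
$$\|\Phi_w\|_\beta\le C_{\eta,A}\,a,\qquad\|\Phi_w^{-1}\|_\beta\le C_{\eta,A}\,b,\qquad|\det D\Phi_w|\circ E=1+\partial_ew.$$

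*Proof.* Put $R=R(a,b)$, $t=a/R\le1$ and $\Lambda=t^{-1/(d-1)}$. The definition of $R$ gives
$$\Lambda^\beta\le a,\qquad tR=a,\qquad t^{-\beta}R\le b.\tag{3.2}$$
Choose $\chi\in C_c^\infty((\eta/2,1-\eta/2))$ equal to $1$ on $[\eta,1-\eta]$. Let $\tilde\chi$ be the $1$-periodic function equal to $\tau\chi(\tau)$ on $[0,1]$. Define
$$S(x)_j=x_j-\Lambda\tilde\chi(x_{j+1})\chi(x_d)\quad(j<d),\qquad S(x)_d=x_d.$$
This map is triangular with unit diagonal, so it is a volume preserving diffeomorphism. On $U_1$ it is linear and sends
$$e=(1,\Lambda^{-1},\dots,\Lambda^{1-d})$$
to $te_d$, where $e_d$ is the last unit vector.

The map $T_w$ is the identity outside $U_1$ and is increasing on each line parallel to $e$, with slope $1+\partial_ew\ge\frac14$. Hence it is a diffeomorphism preserving $U_1$, with Jacobian $1+\partial_ew$. Both $T_w$ and $T_w^{-1}$ have Lipschitz norm at most $C_A$.

By linearity of $S$ on $U_1$,
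$$S\circ T_w=S+t\,w\,e_d.$$
The right hand side has Lipschitz norm at most $C_{\eta,A}\Lambda$ and $\beta$-norm at most $C_{\eta,A}(\Lambda+tR)$. Thus (3.1) and (3.2) give the bound for $\Phi_w$.

The inverse $x=S^{-1}(y)$ is given recursively by $x_d=y_d$ and $x_j=y_j+\Lambda\tilde\chi(x_{j+1})\chi(y_d)$. By downward induction on $j$ and the chain rule, the derivatives of $x_j$ of order $i\in\{1,\dots,k+1\}$ are at most $C_\eta\Lambda^{i(d-j)}\le C_\eta t^{-i}$. Interpolation and (3.1) yield $\|(S^{-1})^E\|_\beta\le C_\eta t^{-\beta}$. By (A.4) and (3.1), $\|(T_w^{-1})^E\|_\beta\le C_{\eta,A}R$. The bound for $\Phi_w^{-1}$ now follows from (A.5) and (3.2). ∎

### 3.2 Stability of the generated density

The first estimate below is the usual perturbation bound for a determinant. The second shows that a bound on $\varphi$ improves the stability of the Jacobian of $\varphi^{-1}$. Neither requires bounds on the densities.

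**Theorem 3.3.** *Let $\varphi_1,\varphi_2\in\mathscr H_{K,\hat K}$ have inverses $\psi_1,\psi_2$, and suppose that $\|\psi_1-\psi_2\|_\infty\le\hat Kr^\beta$ with $r>0$. Then*

(i) $\|f_{\varphi_1}-f_{\varphi_2}\|_\infty\le C\hat K^qr^s$;

(ii) $d_{TV}(\mu_{\varphi_1},\mu_{\varphi_2})\le C\big(R(\hat K,K)\,r^s\big)^{1/3}$.

*Proof.* By (A.1),
$$\|D\psi_i\|_\infty\le C\hat K^{1/\beta},\qquad\|D\psi_1-D\psi_2\|_\infty\le C\hat Kr^s.\tag{3.3}$$
Multilinearity of the determinant gives (i). It remains to prove $d_{TV}\le C\delta^{1/3}$ for $\delta=(\hat K^\beta K)^{1/(\beta+1)}r^s$. We may assume that $\delta$ is small. Put
$$t=(\hat K/K)^{1/(\beta+1)},\qquad H=tr,\qquad\theta=\delta^{1/3},\qquad\ell=\theta^2H.$$
Then
$$\hat Kr^s/t=\delta,\qquad tKH^s=\delta,\qquad\|\psi_1-\psi_2\|_\infty\le\delta H=\theta\ell.\tag{3.4}$$
Also $H\le1$, because $tK\ge1$.

*Step 1: factorization.* For a matrix $B$ with singular values $\sigma_j$, let
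$$\mathcal A(B)=\det(\mathbf 1+B^{\mathsf T}B)^{1/2}=\prod_j(1+\sigma_j^2)^{1/2}.$$
Singular values are $1$-Lipschitz in the operator norm, so $\log\mathcal A$ is globally Lipschitz. For invertible $B$ we have $\mathcal A(B)=|\det B|\,\mathcal A(B^{-1})$. Set
$$G_i=\mathcal A(tD\varphi_i),\qquad\hat G_i=t^d\mathcal A(t^{-1}D\psi_i).$$
Then, for Borel sets $W\subset I$,
$$f_{\varphi_i}=\frac{\hat G_i}{G_i\circ\psi_i},\qquad\int_WG_i\,d\lambda=\int_{\{\psi_i\in W\}}\hat G_i\,d\lambda.\tag{3.5}$$
By (3.3) and (3.4),
$$|\log\hat G_1-\log\hat G_2|\le C\delta.\tag{3.6}$$

*Step 2: the denominators are almost constant on most small balls.* Divide $I$ into equal cubes of side between $H/2$ and $H$. On each cube, $tD\varphi_i$ differs from a Taylor polynomial $P_i$ of degree at most $k-1$ by at most $CtKH^s=C\delta$. Hence $\log G_i$ differs by at most $C\delta$ from half the logarithm of the polynomial $\mathcal A(P_i)^2$.

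Apply Lemma A.1 to these polynomials, and also discard the points within distance $2\ell$ of the boundary of their cube. There remains a set $X$ with $\lambda(I\setminus X)\le C\theta$ and the following property. For $x\in X$, the ball $B(x,2\ell)$ lies in $I$, and both $\log G_1$ and $\log G_2$ oscillate by at most $C\theta$ on it.

*Step 3: comparison of the denominators.* For $x\in X$, relations (3.4)–(3.6) give
$$\int_{B(x,\ell)}G_2=\int_{\{\psi_2\in B(x,\ell)\}}\hat G_2\le e^{C\delta}\int_{\{\psi_1\in B(x,\ell+\theta\ell)\}}\hat G_1=e^{C\delta}\int_{B(x,\ell+\theta\ell)}G_1.$$
By Step 2, it follows that $G_2\le e^{C\theta}G_1(x)$ on $B(x,\ell)$. If $y=\varphi_1(x)$, then $\psi_2(y)$ lies in this ball. Therefore
$$f_{\varphi_2}(y)\ge e^{-C\theta}f_{\varphi_1}(y)\qquad(y\in\varphi_1(X)).$$
Since $\mu_{\varphi_1}(\varphi_1(X))=\lambda(X)$, we conclude that $d_{TV}=\int(f_{\varphi_1}-f_{\varphi_2})_+\le C\theta$. ∎

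Together with the covering estimate (A.6), this gives the following.

**Corollary 3.4.** *For $0<\varepsilon\le1$, the measures generated by $\mathscr H_{K,\hat K}$ have an $\varepsilon$-net in total variation whose cardinality has logarithm at most $C\,R(\hat K,K)^{d/s}\varepsilon^{-3d/s}$.*

### 3.3 The radii needed for a small model error

For $L\ge1$, let $\mathcal F_L$ consist of the probability measures on $I$ whose density satisfies $\frac12\le f\le2$ and $\|f\|_\beta\le L$. They all fulfill Assumption 3.2 of [3].

**Theorem 3.5.** *Put $R^*=\min\{K,R(\hat K,K)\}$.*

(a) *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $R^*\ge C_\varepsilon L^{s/\beta}$ implies $\varepsilon_{\rm model}\le\varepsilon$ for all $\mu\in\mathcal F_L$.*

(b) *There are constants $\varepsilon_0,c_0,L_0>0$ such that $L\ge L_0$ and $R^*\le c_0L^{s/\beta}$ imply $\varepsilon_{\rm model}\ge\varepsilon_0$ for some $\mu\in\mathcal F_L$.*

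*Proof of (a).* Replacing $\hat K$ by $\min\{K,\hat K\}$ leaves $R^*$ unchanged. So we assume $\hat K\le K$, in which case $R^*=R(\hat K,K)$. Fix $\eta\le\frac1{10}$ and $1\le a\le b$ with $R(a,b)\ge L^{s/\beta}$. For $\mu\in\mathcal F_L$ with density $f$, we construct $\psi=\varphi^{-1}$ with
$$\|\psi\|_\beta\le C_\eta a,\qquad\|\varphi\|_\beta\le C_\eta b,\qquad d_{TV}(\mu,\mu_\varphi)\le C\eta.\tag{3.7}$$
The claim then follows from (2.1) and (2.2), on taking $\eta$ small and $(a,b)=(\hat K,K)/C_\eta$. Let $e$ be the vector of Proposition 3.2.

*Step 1: small shears.* Choose $\chi_1\in C_c^\infty(\operatorname{int}U_1)$ equal to $1$ on $U_2$. For $u\in\{0\}\times\mathbb R^{d-1}$, put $B_u(x)=x-x_1\chi_1(x)u$. Fix $u_0\in(0,1]$, depending only on $d$ and $\eta$, such that $\|DB_u-\mathbf 1\|_\infty\le\frac12$ for $|u|\le u_0$.

For such $u$, the map $B_u$ is a diffeomorphism preserving $U_1$, and $B_u^E$ and its inverse have $\beta$-norm at most $C_\eta$. On $U_2$ it is linear, has determinant $1$ and sends $e+u$ to $e$. Let $\Omega$ be the frequency bound of Lemma A.2 for $\eta$ and $u_0$, and let $\Pi_\Omega$ be the corresponding Fourier projection.

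*Step 2: removal of low frequencies.* The set $\mathcal D$ of densities with values in $[\frac12,2]$ is weakly compact in $L^2(I)$. For a smooth $f_0\in\mathcal D$ with Rosenblatt transformation $\Psi$, put $\Theta=\Psi^{-1}\circ E$. The substitution $y=\Theta(x)$ turns $f_0(y)\,dy$ into $\kappa\,dx$. For $f\in\mathcal D$ define
$$g=(f/f_0)\circ\Theta-1\ \text{ on }I,\qquad g=0\ \text{ elsewhere}.$$
Then $-\frac34\le g\le3$ and $\|g\|_{L^2}\le C\|f-f_0\|_{L^2}$.

The operator $\Pi_\Omega:L^2(I)\to L^2(\mathbb R^d)$ is compact. So for each $f_0$, the condition $\|\Pi_\Omega g\|_{L^2}<\eta$ defines a relatively weakly open subset of $\mathcal D$. These subsets cover $\mathcal D$, because its smooth elements are norm dense. We can therefore choose $f_0$ from a finite list, independent of $L$ and $f$, such that $\|\Pi_\Omega g\|_{L^2}<\eta$. In particular, $\|\Psi^{\pm1}\|_\beta\le C_\eta$.

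*Step 3: the remaining frequencies.* Lemma A.2 gives $u$ and a $C_\eta$-Lipschitz function $w$, vanishing outside $U_3$, with
$$\partial_{e+u}w\ge-\tfrac34,\qquad\|\partial_{e+u}w-g\|_{L^1}\le C\eta.\tag{3.8}$$
By (A.1), $g$ is $C_\eta L^{1/\beta}$-Lipschitz on $I$. Hence mollification at a suitable radius $h=c_\eta L^{-1/\beta}<\eta$ changes $g$ by at most $\eta$ in $L^1$. The mollification $w_h$ of $w$ thus still satisfies (3.8). It is supported in the interior of $U_2$, and
$$|\nabla w_h|\le C_\eta,\qquad\|w_h\|_\beta\le C_\eta h^{-s}\le C_\eta R(a,b).$$

Proposition 3.2 therefore applies to $\tilde w=w_h\circ B_u^{-1}$. Put
$$\psi=\Phi_{\tilde w}\circ B_u^E\circ\Psi.$$
The norm bounds in (3.7) follow from (A.5). For $x\in U_2$ and $y=\Theta(x)$,
$$f_\varphi(y)=f_0(y)\big(1+\partial_{e+u}w_h(x)\big),\qquad f(y)=f_0(y)\big(1+g(x)\big).$$
Since $f\le4f_0$, the complement of $\Theta(U_2)$ has $\mu$-measure at most $4(1-\kappa\lambda(U_2))\le C\eta$. Together with (3.8), this gives $\int(f-f_\varphi)_+\le C\eta$. ∎

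*Proof of (b).* Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$ with $\int\omega=0$ and $|\omega|,|\nabla\omega|\le\frac12$. Consider
$$f_\sigma(y)=1+\sum_{j\in\{0,\dots,m-1\}^d}\sigma_j\,\omega(my-j),\qquad\sigma_j\in\{0,1\}.$$
For $m=\lfloor cL^{1/\beta}\rfloor$ with $c$ small, these densities define measures in $\mathcal F_L$. Define the metric
$$d_m(\mu,\nu)=\sup\Big\{\int\zeta\,d(\mu-\nu):\ |\zeta|\le1,\ \zeta\text{ is }m\text{-Lipschitz}\Big\}.$$
Testing with $\zeta=f_\sigma-f_{\sigma'}$ and using Lemma B.1(a), we find at least $2^{m^d/8}$ of these measures at mutual distance at least $4\varepsilon_1:=\|\omega\|_{L^2}^2/8$.

Suppose that each of them is at distance less than $\varepsilon_1$ from a generated measure. Then every $\varepsilon_1$-net of the generated measures has at least $2^{m^d/8}$ elements. However,
$$d_m\le2d_{TV},\qquad d_m(\mu_{\varphi_1},\mu_{\varphi_2})\le m\|\varphi_1-\varphi_2\|_\infty.$$
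So Corollary 3.4 and (A.6) provide a net whose cardinality has logarithm at most
$$C\min\big\{R(\hat K,K)^{d/s},\ (Km)^{d/\beta}\big\}.$$
As $R^*\le Cc_0m^s$, this is less than $m^d\log2/8$ for small $c_0$, a contradiction. Hence some $f_\sigma$ has total variation distance at least $\varepsilon_1/2$ from all generated measures, and (2.1) concludes the proof. ∎

**Remark 3.6.** For $f(y)=1+\frac12\sin(2\pi my_1)$ we have $L\asymp m^\beta$. Here the Rosenblatt transformation is also the quadratic optimal transport map to $\lambda$, and its norm is of order $m^s$. For large $m$, every triangular $\psi$ with total variation error at most $\frac1{20}$ has norm at least $cm^s$ as well. To see this, take $k$-th differences with step $1/(2m)$ of the first marginal $|\psi_1'|$. Theorem 3.5 reaches the same accuracy with $\|\psi\|_\beta\le Cm^{s/q}$.

## 4 Quantitative Estimates of the Sample Complexity

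Throughout this section,
$$a=\min\{K,\hat K\},\qquad b=\max\{K,\hat K\},\qquad N=R(a,b)^{d/s}.$$
Let $\mathcal P$ be the set of measures $\mu_\varphi$ with $\varphi\in\mathscr H_{K,\hat K}$ and $\frac12\le f_\varphi\le2$. We study
$$\mathcal R_n=\inf_{\hat\mu}\sup_{\mu\in\mathcal P}\mathbb E\,d_{JS}(\mu,\hat\mu),$$
where the infimum runs over all, possibly randomized, estimators based on $Y_1,\dots,Y_n$.

### 4.1 Lower bounds

The next lemma says that a generator can change its density by a fixed amount on about $N$ sets independently.

**Lemma 4.1.** *There is a constant $a_0$ such that the following holds for $a\ge a_0$ and every integer $m\ge1$. Put $\delta=\min\{1,N/m^d\}^{s/d}$. There are smooth generators $\varphi_\sigma\in\mathscr H_{K,\hat K}$, $\sigma\in\{0,1\}^{m^d}$, disjoint sets $W_j$, and disjoint sets $V_j$ with $\lambda(V_j)\le m^{-d}$, such that*

(i) *$\varphi_\sigma=\varphi_0$ outside $\bigcup_{\sigma_j=1}W_j$;*

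(ii) *$f_{\varphi_\sigma}=1+\sum_j\sigma_jg_j$ takes values in $[\frac12,2]$, where $g_j$ vanishes outside $V_j$, $|g_j|\le\delta$ and $\|g_j\|_{L^1}\ge c\delta m^{-d}$.*

*Proof.* Take $\eta=\frac1{10}$. Divide $[\frac14,\frac34]^d$ into $m^d$ cubes with interiors $Q_j=x_j+(0,h)^d$, where $h=1/(2m)$. Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$ with $|\nabla\omega|\le1/(2\sqrt d)$. For $C_0\ge1$ put
$$w_\sigma(x)=C_0^{-q}\,\delta h\sum_j\sigma_j\,\omega\big((x-x_j)/h\big).$$
Then $|\partial_ew_\sigma|\le\delta/2$ for all $e\in\{1\}\times[0,1]^{d-1}$. By (2.2), there is $A\ge1$, independent of $C_0$, with
$$\|w_\sigma\|_\beta\le AC_0^{-q}\delta m^s\le A\,R(a/C_0,b/C_0).$$
Let $a_0=C_0$ be the constant $C_{\eta,A}$ of Proposition 3.2, and apply that proposition to $(a/C_0,b/C_0)$. Note that $T_{w_\sigma}$ preserves each $Q_j$ and is the identity elsewhere.

If $\hat K\le K$, take $\varphi_\sigma=\Phi_{w_\sigma}^{-1}$, $V_j=E(Q_j)$ and $W_j=E(S(Q_j))$. The density at $E(x)$ is $1+\partial_ew_\sigma(x)$.

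If $K<\hat K$, take $\varphi_\sigma=\Phi_{w_\sigma}$ and exchange $V_j$ with $W_j$. The density at $\varphi_\sigma(E(x))$ is $(1+\partial_ew_\sigma(x))^{-1}$.

In both cases a change of variables gives, for $\sigma_j=1$,
$$\|g_j\|_{L^1}=\kappa\int_{Q_j}|\partial_ew_\sigma|=\kappa C_0^{-q}\delta h^d\|\partial_e\omega\|_{L^1}.$$
The last norm is bounded below, since $e$ ranges over a compact set of nonzero vectors. ∎

**Theorem 4.2.** *For $a\ge a_0$ and all $n\ge1$,*
$$\mathcal R_n\ge c\min\{1,N/n\}^{\frac{2s}{2s+d}}.$$
*This remains true if $\mathcal P$ is restricted to measures with $C^\infty$-densities.*

*Proof.* Apply Lemma 4.1 with $m=\lceil m_*\rceil$, where $m_*^d=n$ if $n\le N$, and $m_*^d=N(n/N)^{d/(2s+d)}$ otherwise. Then
$$\delta\ge c\min\{1,N/n\}^{s/(2s+d)},\qquad n\delta^2m^{-d}\le1.$$
If $\sigma$ and $\sigma'$ differ in one entry, the corresponding $\chi^2$-divergence is at most $2\delta^2m^{-d}\le2/n$. By Lemma B.1(b), every estimator has expected total variation error at least $c\delta$ for some $\sigma$. Now use (2.1) and Jensen's inequality. ∎

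For a fixed target, the latent sample alone causes an obstruction. This limits every extension of [3, Theorem 4.5] to faster growing radii.

**Theorem 4.3.** *Let $\mu$ have a positive $C^{k,\alpha}$-density, let $a\ge C_\mu$ and let $n\ge1$. There is $\varphi^*\in\mathscr H_{K,\hat K}$ with $\mu_{\varphi^*}=\mu$ and the following property. For any points $Z_1,\dots,Z_n$, some $\varphi\in\mathscr H_{K,\hat K}$ agrees with $\varphi^*$ at all $Z_i$ and satisfies*
$$d_{JS}(\mu,\mu_\varphi)\ge c_\mu\min\{1,N/n\}^{2s/d}.$$
*If the space of discriminators contains all $\xi_\varphi$, then $\varepsilon_{\rm sample}(n)$ is at least half the right hand side, for every sample.*

*Proof.* Let $\phi$ be the inverse Rosenblatt transformation of $\mu$. By [3, Theorem 3.8] and (A.5), left composition with $\phi$ maps $\mathscr H_{K/C_\mu',\hat K/C_\mu'}$ into $\mathscr H_{K,\hat K}$ for a suitable $C_\mu'$. It preserves Jensen-Shannon divergences. By (2.2), it suffices to treat $\mu=\lambda$.

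Apply Lemma 4.1 with $m=\lceil(2n)^{1/d}\rceil$. Let $\sigma_j=1$ exactly when $W_j$ contains no $Z_i$, which holds for at least half of the indices. Then $\varphi=\varphi_\sigma$ agrees with $\varphi^*=\varphi_0$ at all $Z_i$, and $d_{TV}(\lambda,\mu_\varphi)\ge c\delta$. The first claim follows from (2.1).

For the second, note that $\hat{\mathcal L}(\varphi,\xi_\varphi)=\hat{\mathcal L}(\varphi^*,\xi_\varphi)$, whereas $\mathcal L(\varphi,\xi_\varphi)-\mathcal L(\varphi^*,\xi_\varphi)\ge d_{JS}(\mu,\mu_\varphi)$. ∎

### 4.2 Upper bounds

We need a counterpart of Theorem 3.3(i) that does not involve $\hat K$.

**Lemma 4.4.** *Let $\varphi_1,\varphi_2\in\mathscr H_{K,\hat K}$ generate measures in $\mathcal P$. If $\|\varphi_1-\varphi_2\|_\infty\le Kr^\beta$, then $\|f_{\varphi_1}-f_{\varphi_2}\|_\infty\le CK^qr^s$.*

*Proof.* We may assume $\delta:=K^qr^s\le1$. Let $\psi_i=\varphi_i^{-1}$ and $J_i=|\det D\varphi_i|\in[\frac12,2]$. As in Theorem 3.3(i), $\|J_1-J_2\|_\infty\le C\delta$. Cramer's rule gives $\|D\psi_1\|_\infty\le CK^{(d-1)/\beta}$, and hence
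$$\|\psi_1-\psi_2\|_\infty=\|\psi_1\circ\varphi_2-\psi_1\circ\varphi_1\|_\infty\le C\delta r.$$
The determinant has constant sign, so (A.1) and (A.2) give $\|J_1\|_s\le CK^q$. With $\gamma=\min\{s,1\}$, interpolation yields $\|J_1\|_\gamma\le CK^{q\gamma/s}$. Consequently,
$$|J_1\circ\psi_1-J_1\circ\psi_2|\le C(K^{q/s}\delta r)^\gamma=C\delta^{\gamma(1+1/s)}\le C\delta.$$
Since $f_{\varphi_i}=1/(J_i\circ\psi_i)$, the claim follows. ∎

**Theorem 4.5.** *Let $a\ge a_0$.*

(a) *If $b\ge a^p$, then $N=a^{qd/s}$ and $\mathcal R_n\le C\min\{1,N/n\}^{2s/(2s+d)}$.*

(b) *If $\hat K\le K$, then $\mathcal R_n\le C\min\{1,N/n\}^{s/(s+3d)}$.*

*Both bounds are attained by adversarial learning over a finite subset of $\mathscr H_{K,\hat K}$ with finitely many discriminators. In both cases, $\mathcal R_n\to0$ along a sequence of radii if and only if $N=o(n)$.*

*Proof.* We may assume $n\ge N$. For $0<\delta\le1$, define $r\le1$ by $R(a,b)r^s=\delta$, and consider the generators of the measures in $\mathcal P$. If $\hat K\le K$, choose a uniform $ar^\beta$-net of their inverses. Otherwise choose such a net of the generators themselves. By (A.6), its size $M$ satisfies
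$$\log(2M)\le Cr^{-d}=CN\delta^{-d/s}.$$

Let $\Delta$ be the squared $L^2$-distance from $f_\mu$ to the nearest density generated by the net. In case (a), Theorem 3.3(i) or Lemma 4.4 gives $\Delta\le C\delta^2$. In case (b), Theorem 3.3(ii) gives $\Delta\le C\delta^{1/3}$.

Lemma B.2 bounds the risk by $C(\Delta+N\delta^{-d/s}/n)$. Choose $\delta=(N/n)^{s/(2s+d)}$ in case (a) and $\delta=(N/n)^{3s/(s+3d)}$ in case (b). The last assertion follows together with Theorem 4.2. ∎

**Remark 4.6.** For $C^{1,1}$-generators with $\hat K\le K$, the number of samples needed for a fixed small error is of order
$$\min\big\{(K\hat K^2)^{d/3},\ \hat K^{d(d+1)/2}\big\}.$$
For $\hat K\ge K^{(3d-1)/2}$ it is of order $K^{d(d+1)/2}$.

## 5 Conclusion and Outlook

We have determined the radii for which the generators of [3] approximate a Hölder ball of densities to a fixed accuracy. We have also bounded how fast these radii may grow with the sample size. The extremal generators are badly conditioned, although their densities stay between $\frac12$ and $2$ in the lower bound for the risk. Controlling a flow in both directions is known to matter for numerical stability [4]. Theorems 4.2 and 4.5 show that it also changes the exponent of the sample complexity from quadratic to linear in $d$.

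Three questions remain open.

1. For $K<\hat K<K^p$, our arguments only place the sample complexity between constant multiples of $R(K,\hat K)^{d/s}$ and $\min\{R(\hat K,K),K^q\}^{d/s}$.
2. The constant $C_\varepsilon$ in Theorem 3.5 comes from a compactness argument, and we do not determine the radii needed for a model error of exactly zero.
3. Our upper bounds use finite hypothesis spaces. We do not know whether the minimax problem over the full Hölder balls attains the same thresholds.

## A Analytical Tools

### A.1 Estimates in Hölder spaces

The following inequalities hold on compact cubes, with constants depending on the cubes and the exponents [10, Appendix A], [6, Chapter 16]. For $0<\gamma\le\gamma'$,
$$\|u\|_\gamma\le C\|u\|_\infty^{1-\gamma/\gamma'}\|u\|_{\gamma'}^{\gamma/\gamma'},\tag{A.1}$$
$$\|uv\|_\gamma\le C\big(\|u\|_\gamma\|v\|_\infty+\|u\|_\infty\|v\|_\gamma\big),\tag{A.2}$$
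$$\|u\circ v\|_\beta\le C\big(\|u\|_\beta\|v\|_{\rm Lip}^\beta+\|u\|_{\rm Lip}\|v\|_\beta+\|u\|_\infty\big).\tag{A.3}$$
For a diffeomorphism $u$ of $I$ with $\|u\|_{\rm Lip},\|u^{-1}\|_{\rm Lip}\le A$,
$$\|u^{-1}\|_\beta\le C_A\|u\|_\beta.\tag{A.4}$$
For bijections $u,v$ of $I$, (A.1) and (A.3) imply
$$\|u\circ v\|_\beta\le C\|u\|_\beta\|v\|_\beta.\tag{A.5}$$
Finally, for $0<r\le1$, every set of maps $u:I\to\mathbb R^d$ with $\|u\|_\beta\le K$ contains a uniform $Kr^\beta$-net of cardinality $M$ with
$$\log M\le Cr^{-d}.\tag{A.6}$$
This is the Kolmogorov-Tikhomirov bound [16, Theorem 2.7.1].

### A.2 Relative oscillation of polynomials

The following standard estimate is included for completeness.

**Lemma A.1.** *Let $P$ be a real polynomial of degree at most $2dk$, let $Q$ be an axis-parallel cube of side at most $H$, and let $0<\theta\le1$. For all $x\in Q$ outside a set of measure at most $C\theta H^d$,*
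$$|P(x')-P(x)|\le C\theta|P(x)|\qquad\text{whenever }|x'-x|\le2\theta^2H.$$

*Proof.* On almost every line parallel to the $i$-th axis, a nonzero polynomial $\tilde P$ of degree at most $2dk$ satisfies $|\partial_i\tilde P/\tilde P|\le\sum_j|x_i-z_j|^{-1}$. Here the $z_j$ are the complex roots of its restriction to the line. Thus $|\partial_i\tilde P|\le|\tilde P|/(\theta H)$ outside a subset of $Q$ of measure $C\theta H^d$.

Apply this to $P$ and all its nonzero derivatives. Outside the union of the exceptional sets, each derivative of order $j$ is at most $(\theta H)^{-j}|P|$ in absolute value. Taylor's formula concludes the proof. ∎

### A.3 Approximation by a directional derivative

Let $\Pi_\Omega$ be the Fourier projection of $L^2(\mathbb R^d)$ onto the frequencies $|z|\le\Omega$. The next lemma is in the spirit of Alberti's Lusin-type theorem [2] and uses the Lipschitz truncation method of [1].

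We use the following fact [9]. For $w\in H^1(\mathbb R^d)$ there is a function $w^*\ge0$ with $\|w^*\|_{L^2}\le C\|\nabla w\|_{L^2}$ such that, for $x,y$ outside a null set,
$$|w(x)-w(y)|\le|x-y|\,(w^*(x)+w^*(y)).$$

**Lemma A.2.** *Let $0<\eta\le\frac1{10}$ and $0<u_0\le1$. There are $A$ and $\Omega$, depending only on $d,\eta,u_0$, with the following property. Let $e\in\{1\}\times[0,1]^{d-1}$, and let $g:\mathbb R^d\to[-\frac34,3]$ be measurable and vanish outside $I$. Then there are $u\in\{0\}\times\mathbb R^{d-1}$ with $|u|\le u_0$ and an $A$-Lipschitz function $w$, vanishing outside $U_3$, such that*
$$\partial_{e+u}w\ge-\tfrac34\ \text{ a.e.},\qquad\|\partial_{e+u}w-g\|_{L^1}\le C\big(\eta+\|\Pi_\Omega g\|_{L^2}\big).$$

*Proof.* Put $\eta'=\eta+\|\Pi_\Omega g\|_{L^2}$.

*Step 1: choice of the direction.* Draw $u$ uniformly from the admissible ball. For a unit vector $z=(z_1,z')$ and $\theta\le\frac12$,
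$$\mathbb P\big(|z\cdot(e+u)|<\theta\big)\le C\theta/u_0.$$
Indeed, the event is empty if $|z'|\le c$. Otherwise it confines $u$ to a slab of width $2\theta/c$. Fix $\theta$ so that the bound is at most $\eta^2$.

Write $v=e+u$. Define a real function $w_0$ by
$$\hat w_0(z)=\frac{\hat g(z)}{i\,z\cdot v}\quad\text{if }|z|>\Omega\text{ and }|z\cdot v|\ge\theta|z|,$$
and $\hat w_0(z)=0$ otherwise. By the theorems of Plancherel and Fubini, some $u$ satisfies
$$\|\partial_vw_0-g\|_{L^2}\le3\eta',\qquad\|\nabla w_0\|_{L^2}\le\frac3\theta,\qquad\|w_0\|_{L^2}\le\frac3{\theta\Omega}.$$

*Step 2: truncation.* Choose $A_0=\theta^{-2}\eta^{-1}$, $\rho=\eta^2/d$ and $\Omega=A_0/\rho$. By Chebyshev's inequality, the complement of
$$X=\{w_0^*\le A_0,\ |w_0|\le\rho\}$$
has measure at most $C(\theta A_0)^{-2}$. After removing a null set from $X$, extend $w_0|_X$ to a $2A_0$-Lipschitz function $w_1$ with $|w_1|\le\rho$. The two gradients agree almost everywhere on $X$, so
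$$\|\nabla w_1-\nabla w_0\|_{L^1}\le2A_0\lambda(X^c)+\frac3\theta\lambda(X^c)^{1/2}\le C\eta.$$

Let $\zeta$ be a $1/\eta$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $U_5$ and to $0$ outside $U_4$. Since $\rho/\eta\le\eta$ and $\lambda(I\setminus U_5)\le C\eta$, the function $w_2=\zeta w_1$ satisfies $\|\partial_vw_2-g\|_{L^1}\le C\eta'$. It is $A$-Lipschitz with $A=2A_0+1$.

*Step 3: monotonicity.* Define
$$w(x)=\sup_{\tau\ge0}\big[w_2(x-\tau v)-\tfrac34\tau\big].$$
This function is $A$-Lipschitz. Only $\tau\le3\rho$ contributes to the supremum, and $3\rho|v|\le\eta$. So $w$ vanishes outside $U_3$.

On a line $x+\mathbb Rv$, put $h(\tau)=w_2(x+\tau v)+\frac34\tau$. Then $\bar h(\tau)=w(x+\tau v)+\frac34\tau$ is the running maximum of $h$. In particular, $\partial_vw\ge-\frac34$. The difference $\bar h-h$ has compact support, and $\bar h'-h'=-h'\mathbf 1_{\{\bar h>h\}}$ almost everywhere. Hence
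$$\int|\bar h'-h'|=2\int(\bar h'-h')_+\le2\int(h')_-.$$
Since $g\ge-\frac34$, we have $(h')_-\le|\partial_vw_2-g|$. Integration over all lines gives $\|\partial_vw-g\|_{L^1}\le3\|\partial_vw_2-g\|_{L^1}$. ∎

## B Statistical Tools

The first lemma collects the Varshamov-Gilbert bound and a form of Assouad's lemma [15, Lemma 2.9 and Theorem 2.12].

**Lemma B.1.** (a) *For $M\ge8$, the set $\{0,1\}^M$ contains at least $2^{M/8}$ points at mutual Hamming distance at least $M/8$.*

(b) *Let $\mu_\sigma$, $\sigma\in\{0,1\}^M$, have densities $1+\sum_j\sigma_jg_j$, where the $g_j$ have disjoint supports. Suppose that neighboring measures have $\chi^2$-divergence at most $2/n$. Then every estimator based on $n$ samples satisfies $\max_\sigma\mathbb E\,d_{TV}(\mu_\sigma,\hat\mu)\ge cM\min_j\|g_j\|_{L^1}$.*

The second is a finite version of the oracle inequality in [12, Theorem 1].

**Lemma B.2.** *Let $f=f_\mu$ and $f_j=f_{\varphi_j}$, $1\le j\le M$, take values in $[\frac12,2]$. Put $\xi_{ij}=f_i/(f_i+f_j)$ and $\Delta=\min_j\|f-f_j\|_{L^2}^2$. If $\hat\varphi$ minimizes $\max_{i,j}\hat{\mathcal L}(\cdot,\xi_{ij})$ over $\{\varphi_1,\dots,\varphi_M\}$, then*
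$$\mathbb E\,d_{JS}(\mu,\mu_{\hat\varphi})\le C\Big(\Delta+\frac{\log(2M)}n\Big).$$

*Proof.* Let $f_1$ attain $\Delta$, and put $D_{ij}=\|f_i-f_j\|_{L^2}^2$. The quantity $\hat{\mathcal L}(\varphi_l,\xi_{ij})+\log2$ is an average of $n$ independent bounded variables with second moment at most $CD_{ij}$. Let $z>0$ and $\tau=(z+3\log(2M))/n$. By Bernstein's inequality, with probability at least $1-e^{-z}$,
$$|\hat{\mathcal L}-\mathcal L|(\varphi_l,\xi_{ij})\le C\big(\sqrt{D_{ij}\tau}+\tau\big)\qquad\text{for all }l,i,j.$$

Replacing $f$ by $f_1$ changes $\mathcal L(\varphi_l,\xi_{ij})$ by at most $C\sqrt{\Delta D_{ij}}$. Using $\log(4\xi(1-\xi))\le-(2\xi-1)^2$ and $d_{JS}(\mu_{\varphi_1},\mu_{\varphi_l})\ge cD_{1l}$, we obtain
$$\mathcal L(\varphi_1,\xi_{ij})+\log2\le-cD_{ij}+C\sqrt{\Delta D_{ij}},$$
$$\mathcal L(\varphi_l,\xi_{1l})+\log2\ge cD_{1l}-C\sqrt{\Delta D_{1l}}.$$
On the above event, Young's inequality therefore gives
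$$\max_{i,j}\hat{\mathcal L}(\varphi_1,\xi_{ij})+\log2\le C(\Delta+\tau),\qquad\hat{\mathcal L}(\varphi_l,\xi_{1l})+\log2\ge cD_{1l}-C(\Delta+\tau).$$
So a minimizer $\hat\varphi=\varphi_l$ has $D_{1l}\le C(\Delta+\tau)$, and hence $d_{JS}(\mu,\mu_{\hat\varphi})\le C(\Delta+\tau)$. Integration over $z$ completes the proof. ∎
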